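# A Size Threshold for Noise-Stable Spherical Sketches

Claude

*Autonomous unpublished manuscript*

## HIGHLIGHTS

- About k ln(n/k) cells suffice for a near-optimal sketch whose members are stable under noise
- For polynomially large k and large n/k, slightly smaller sketches below twice the optimal radius cannot be stable
- With O(k) cells and large n/k, the tolerable relative noise is k^(−1/2), up to logarithmic factors
- The lower bounds need no complexity assumption

## SUMMARY

Sphetcher selects k ln n of n cells so that their covering radius is at most that of the best k cells. We ask whether the factor ln n can be reduced if the selected cells should also be stable when every distance changes by a small relative amount. We give a randomized scheme with radius 1+ε times the optimum, expected size k(ln(n/k)+2), and sensitivity polylogarithmic in n. Conversely, suppose that n/k is large and k exceeds a fixed power of ln(n/k). On general metrics, every scheme with radius below twice the optimum and expected size (1−ε)k ln(n/k) then has sensitivity k^(Ω(1/ln ln(n/k))), whatever its running time. For expected size βk with β constant, and k and n/k large, the lower bound becomes Ω(√k). An exponential-time scheme with exactly k cells matches it up to logarithmic factors. The Ω(√k) bound also holds for high-dimensional Euclidean, Manhattan, cosine, and Pearson distances when the radius must be sufficiently close to optimal.

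## INTRODUCTION

A sketch of a single-cell dataset is a subset of cells that has a member close to every cell (Hie et al., 2019). Finding the best sketch of size k is the k-center problem, and farthest-first selection comes within a factor 2 of its optimal radius (Gonzalez, 1985). Do et al. (2020) showed that their algorithm Sphetcher reaches the optimal radius with k ln n cells. They also proved that noisy greedy steps enlarge a cover only moderately, and observed that repeated runs on the same data select nearly the same cells. This leaves open whether the *identity* of the selected cells can survive noise in the distances, and how many extra cells this costs.

Several related notions have been studied. Ahmadian et al. (2024) perturb all distances multiplicatively and give constant-factor clusterings in which few points are reassigned. Their measure gives little weight to centers of rare populations, whereas we count the centers themselves. Kumabe and Yoshida (2025) stabilize covering algorithms against ℓ₁ changes in the weights. Choosing a single center is a soft-max problem, for which logarithmic sensitivity is optimal (Epasto et al., 2020). For k centers, the exponential mechanism (McSherry and Talwar, 2007) gives sensitivity of order k log n.

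Fleming and Yoshida (2024) and Fleming et al. (2026) use probabilistically checkable proofs to obtain unconditional sensitivity lower bounds, including bounds for set cover and dominating set. We follow them in using such tools. Their perturbation is one discrete change, which in the usual metric encoding doubles a distance, so their bounds do not address small relative noise.

Here, we locate the sketch size at which stability becomes possible. For constant-factor enlargements, we also replace the logarithmic lower bound and the linear upper bound by the correct exponent 1/2. To our knowledge, neither was known.

## RESULTS

### Overview of the Model

A scheme has *stretch* α if its radius is always at most α times the optimal radius for k cells. It has *blow-up* β if its expected size is at most βk. It has *sensitivity* C if, with the same random seed, changing every distance by a factor of at most e^ρ changes at most Cρk selected cells in expectation. Thus relative noise well below 1/C is harmless. Table 1 lists the results.

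| Blow-up | Stretch | Sensitivity | Range | Theorem |
|---|---|---|---|---|
| 1 | 1+ε | $O(\varepsilon^{-1}\log n\sqrt{k\log(en/k)})$ | k < n | 1 |
| ln(n/k)+2 | 1+ε | $O(\varepsilon^{-1}\log^{5/2}n)$ | k < n | 2 |
| constant β | < 2 | $\Omega_\beta(\sqrt k)$ | k and n/k large | 3 |
| (1−ε) ln(n/k) | < 2 | $k^{\Omega_\varepsilon(1/\ln\ln(n/k))}$ | n/k large, $k\ge\ln^{C_\varepsilon}(n/k)$ | 4 |

**Table 1. Upper and Lower Bounds on Sensitivity in General Metrics**

### The Logarithmic Factor Is the Price of Stability

For k ≥ 8, the expected size in Theorem 2 is within the budget k ln n of Do et al. (2020). For $k=\lfloor n^\varepsilon\rfloor$, reducing this budget to (1−2ε)k ln n forces sensitivity $n^{\Omega(1/\log\log n)}$. For a small fixed sampling rate k/n, the jump across the threshold is from polylogarithmic to polynomial. The familiar ln n barrier for covering concerns efficient algorithms and assumes P ≠ NP (Feige, 1998; Dinur and Steurer, 2014). The present barrier applies to all algorithms.

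### Small Sketches Tolerate Noise of Order k^(−1/2)

At constant blow-up, relative noise O(1/√k) can force k/32 selected cells to change. In our datasets, each small sketch encodes a short list of approximate codewords. Each of them is usable only while Ω(k) input parameters stay in prescribed ranges, and no selection rule can keep such a choice stable. The nearly matching upper bound combines entropy with a quadratic penalty on assignment probabilities.

## DISCUSSION

The extra cells in a spherical sketch were introduced to make it computable. Our results show that essentially the same number is needed to make it stable, even with unlimited computation. Robustness of the radius and size is therefore a much weaker property than robustness of the selected cells.

### Limitations of the Study

The lower bounds are worst-case statements with very large constants, and they make no prediction for a particular biological dataset. Theorem 4 is proved for general metrics, and we do not claim that its exponent is optimal. We do not treat stretch 2 or more. The upper bounds are stated for exact minimizers of convex programs, of exponential size in Theorem 1 and with O(n²) variables in Theorem 2.

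## TRANSPARENT METHODS

### Sketching under perturbation of distances

Let X = {1,…,n} and 1 ≤ k < n. A dataset is a symmetric function d on X×X that is zero on the diagonal and positive elsewhere. Write

$$d_H(S,X)=\max_{x\in X}\min_{z\in S}d(x,z),\qquad L^*=\min_{|S|=k}d_H(S,X),\qquad \rho(d,d')=\max_{x\ne z}\Big|\ln\frac{d(x,z)}{d'(x,z)}\Big|.$$

A *scheme* maps d and a random seed to a set S(d) ⊆ X. It has stretch α, blow-up β, and sensitivity C if, for all d and d′,

$$d_H(S(d),X)\le\alpha L^*\ \text{ almost surely},\qquad \mathbb E|S(d)|\le\beta k,\qquad \mathbb E|S(d)\triangle S(d')|\le Ck\,\rho(d,d').$$

The two runs in the last inequality share their seed. Our upper bounds do not use the triangle inequality. Our lower bounds apply even to schemes defined only on metrics.

### A regularized thresholding algorithm

Like Kumabe and Yoshida (2025), we regularize a convex program and round its solution with shared randomness. Fix 0 < ε ≤ 1 and put

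$$p=\frac{\ln(12n^5)}{\ln(1+\varepsilon/2)}=O(\varepsilon^{-1}\log n).$$

Let $\mathcal K$ be a compact convex set independent of d. Let u ↦ m(u) be an affine map from $\mathcal K$ to row-stochastic n×n matrices other than the identity. Let $\Phi:\mathcal K\to[0,2]$ be continuous and convex.

Define L > 0 as the least threshold such that some m(u) is supported on pairs at distance at most L. Put $\bar d=d/L$ and $w_{xz}=\bar d(x,z)^p/n$. We choose a minimizer of

$$G(u)=\sum_{x,z}w_{xz}\,m_{xz}(u)^2+\Phi(u).\tag{1}$$

Primes denote the same objects for d′, and ρ = ρ(d,d′). Since L changes by a factor of at most $e^\rho$, the entries of $\bar d$ change by a factor of at most $e^{2\rho}$.

**Lemma 1.** *The minimizers satisfy:*

*(a) $m_{xz}\le1/(2n^2)$ whenever $\bar d(x,z)\ge1+\varepsilon/2$;*

*(b) $\Phi(u)+\Phi(u')-2\Phi(\bar u)\le(16p\rho)^2$, where $\bar u=(u+u')/2$.*

*Proof.* Write $\|m\|_w^2=\sum w_{xz}m_{xz}^2$. A point attaining the threshold L has $\|m\|_w^2\le1$, so the minimizer has $\|m\|_w^2\le3$. In (a) this gives $m_{xz}^2\le3n/(12n^5)$.

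Let J be the left side of (b). Since J ≤ 4, we may assume ρ ≤ 1/(8p). Then |w−w′| ≤ θw entrywise, with θ = 4pρ ≤ 1/2. Hence $\|m'\|_w^2\le6$ and $\|m+m'\|_w^2\le18$. Using the minimality of u and then of u′,

$$\begin{aligned}
\tfrac12\|m-m'\|_w^2+J&=G(u)+G(u')-2G(\bar u)\le G(u')-G(u)\\
&\le(G-G')(u')-(G-G')(u)\\
&=\sum(w-w')(m'-m)(m'+m)\\
&\le\theta\|m-m'\|_w\|m+m'\|_w\le\tfrac12\|m-m'\|_w^2+9\theta^2 .
\end{aligned}$$

Thus J ≤ 144p²ρ². □

Let Ent denote Shannon entropy in nats. Applying Pinsker's inequality to P and P′ against their midpoint gives

$$2\,\mathrm{Ent}\big(\tfrac{P+P'}2\big)-\mathrm{Ent}(P)-\mathrm{Ent}(P')\ge\tfrac14\|P-P'\|_1^2.\tag{2}$$

Let χ equal 1 on [0, 1+ε/2], equal 0 on [1+ε, ∞), and be linear in between. Changing its argument by a factor of at most $e^{2\rho}$ changes its value by at most 8ρ/ε.

**Algorithm 1: Exactly k cells**

1. Let $\mathcal K$ consist of all distributions on pairs (S,a) with |S| = k and a: X → S. Let $m_{xz}=\Pr[a(x)=z]$, and let P be the law of S. Here L = L\*.
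2. Minimize (1) with $\Phi=1-\mathrm{Ent}(P)/\ln\binom nk$.
3. Put $\tilde P(S)=P(S)\,\chi(d_H(S,X)/L)$.
4. The seed lists independent uniform k-sets $S_i$ and uniform numbers $U_i\in[0,1]$. Output the first $S_i$ with $U_i<\tilde P(S_i)$.

Step 4 is standard correlated sampling (see Holenstein, 2009).

**Theorem 1.** *Algorithm 1 selects exactly k cells, has stretch 1+ε, and has sensitivity $O(\varepsilon^{-1}\log n\sqrt{k\log(en/k)})$.*

*Proof.* Lemma 1(a) and a union bound show that $\tilde P$ has total mass at least 1/2. It is supported on sketches of radius below (1+ε)L\*. By Lemma 1(b) and (2),

$$\|P-P'\|_1\le32p\rho\sqrt{\ln\tbinom nk}.$$

The two runs agree if the first index accepted by either is accepted by both. They therefore disagree with probability at most

$$\frac{\|\tilde P-\tilde P'\|_1}{\sum_S\max\{\tilde P(S),\tilde P'(S)\}}\le2\big(\|P-P'\|_1+8\rho/\varepsilon\big).$$

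A disagreement changes at most 2k cells, and $\ln\binom nk\le k\ln(en/k)$. □

**Algorithm 2: Logarithmic blow-up**

1. Let $\mathcal K=\{(y,m):0\le m_{xz}\le y_z,\ \sum_zm_{xz}=1,\ \sum_zy_z=k\}$. Here L ≤ L\* is the threshold of the usual linear relaxation.
2. Minimize (1) with $\Phi=2-\mathrm{Ent}(y/k)/\ln n-\mathrm{Ent}(m/n)/(2\ln n)$.
3. Put λ = ln(n/k) and $\tilde m_{xz}=m_{xz}\chi(\bar d(x,z))$. The seed consists of independent exponential variables $Z_z$ of mean 1.
4. Output $S_1\cup S_2$, where $S_1=\{z:Z_z<\lambda y_z\}$ and $S_2=\{x:Z_z\ge\lambda\tilde m_{xz}\text{ for all }z\}$.

**Theorem 2.** *Algorithm 2 has stretch 1+ε, blow-up ln(n/k)+2, and sensitivity $O(\varepsilon^{-1}\log^{5/2}n)$.*

*Proof.* If $x\notin S_2$, some z has $Z_z<\lambda\tilde m_{xz}\le\lambda y_z$. This z belongs to $S_1$ and lies within (1+ε)L of x.

We have $\mathbb E|S_1|\le\lambda k$. By Lemma 1(a), every row of $\tilde m$ sums to at least 1−1/(2n). Hence $\Pr[x\in S_2]\le e^{-\lambda(1-1/(2n))}\le2k/n$, which gives the blow-up.

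The density of $Z_z$ is at most 1, so $\mathbb E|S_1\triangle S_1'|\le\lambda\|y-y'\|_1$. By memorylessness,

$$\Pr[x\notin S_2'\mid x\in S_2]\le\lambda\sum_z(\tilde m'_{xz}-\tilde m_{xz})_+ .$$

Together with the symmetric bound, and with entrywise ℓ₁ norms, this gives

$$\mathbb E|S_2\triangle S_2'|\le\frac{2k\lambda}{n}\|\tilde m-\tilde m'\|_1\le2k\lambda\Big(\frac{\|m-m'\|_1}{n}+\frac{8\rho}{\varepsilon}\Big).$$

By Lemma 1(b) and (2), both $\|y-y'\|_1/k$ and $\|m-m'\|_1/n$ are $O(p\rho\sqrt{\log n})$. □

### From label systems to datasets

Both lower bounds use the following object. A *label system* with parameters (k₀, Q, D, r, M), where r ≥ 2 and M ≥ 24, consists of:

- k₀ *sites*, each with at most Q *labels*.
- A multiset of Dk₀ *checks*. A check lists sites $v_1,\dots,v_r$ and maps $\pi_j$ from the labels of $v_j$ to [Q]. In a uniformly random check, each $v_j$ is a uniformly random site.
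- A random pair (b,b′) of *inputs* from a finite set, and an error $\mathrm{err}_b(a)\ge0$ for each label a of each site. We require $|\mathrm{err}_b(a)-\mathrm{err}_{b'}(a)|\le2\pi/M$ for every pair (b,b′) in the support.

We also require *completeness*. For every input, one can choose a label $a_v$ of error at most π/6 at each site so that $\pi_1(a_{v_1})=\dots=\pi_r(a_{v_r})$ in every check.

Given a list $\mathcal L_v$ of labels at each site, let $\mathrm{agr}(\mathcal L)$ be the probability that $\pi_j(\mathcal L_{v_j})$ meets $\pi_{j'}(\mathcal L_{v_{j'}})$, for a random check and random j ≠ j′. The system is *(ℓ,δ)-unstable* if

$$\mathbb E_{b,b'}\ \mathrm{agr}\big(\mathcal L(b)\cap\mathcal L(b')\big)\le\delta$$

for every rule that assigns to each input b lists $\mathcal L_v(b)$ of at most ℓ labels, all with $\mathrm{err}_b\le\pi/3$. Lists are intersected site by site. By averaging, a disjoint union of copies sharing the same input remains (ℓ,δ)-unstable.

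The next lemma adapts the partition gadget of Lund and Yannakakis (1994) and Feige (1998).

**Lemma 2.** *Let 0 < ν ≤ 1, and suppose that a label system is (ℓ, ν/(2r²))-unstable. Put*

$$U=(\ell+1)\big\lceil(1-1/r)^{-\ell}\,(1+\ell\ln(Qr+1))\big\rceil .$$

*Let k ≥ k₀ and n ≥ k + k₀(Q+DU). For every scheme of stretch below 2 and expected size at most ℓk₀/((1+ν)r), there are metrics d, d′ with*

$$\rho(d,d')\le24/M\qquad\text{and}\qquad\mathbb E|S(d)\triangle S(d')|\ge\nu k_0/(4r^2).$$

*Proof.* Say that h: [Q] → [r] *avoids* a partial function if it differs from it everywhere on its domain. There are at most $(Qr+1)^\ell$ partial functions with domain size at most ℓ. A random h avoids each with probability at least $(1-1/r)^\ell$. By a union bound, some family of U/(ℓ+1) functions contains an avoider for each of them. Repeat every member of this family ℓ+1 times.

The dataset has a *label point* (v,a) for each label a of each site v. For each check it has U *witnesses*, one for each member h of the family. Such a witness is *incident* with $(v_j,a)$ if $h(\pi_j(a))=j$. Add k−k₀ isolated points. Then add dummy label points, incident with nothing, until there are n points.

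Let $\psi_b(a)$ be 0 when $\mathrm{err}_b(a)\le\pi/6$, be 1 when $\mathrm{err}_b(a)\ge\pi/4$, and be linear in between. For distinct points define

$$d_b=\begin{cases}1&\text{for two label points},\\ 1+\psi_b(a)&\text{for a witness and an incident label point }(v,a),\\ 2&\text{otherwise.}\end{cases}$$

All values lie in [1,2], so $d_b$ is a metric, and $\rho(d_b,d_{b'})\le24/M$. The labels given by completeness, together with the isolated points, cover the dataset at radius 1. Indeed, if their common value in a check is y, then witness h is incident with the label chosen at $v_{h(y)}$. Thus L\* = 1.

Write $S=S(d_b)$ and $S'=S(d_{b'})$. The *load* of a check is the number of its witnesses in S, plus the sum over j of the number of label points of $v_j$ in S. Over the seed, the input, and a random check, the expected load is at most $r\,\mathbb E|S|/k_0\le\ell/(1+\nu)$. The load is therefore at most ℓ with probability at least ν/2.

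For such a check, consider all pairs $(\pi_j(a),j)$ with $(v_j,a)\in S$ and $\mathrm{err}_b(a)<\pi/4$. Suppose that they form a partial function. More than ℓ witnesses avoid it, and one of these is outside S. That witness has distance 2 from all of S, contradicting the stretch. Hence two such pairs have the same first entry and different indices j ≠ j′. A random ordered pair of distinct indices finds them with probability at least 2/r².

For a fixed seed, let $\mathcal L_v(b)$ consist of the labels selected at v that have error at most π/3. Leave it empty if more than ℓ label points of v are selected. The two labels found above have error at most π/3 for both b and b′, since 2π/M ≤ π/12. They belong to both lists whenever S and S′ coincide at $v_j$ and $v_{j'}$. Averaging over seeds,

$$\frac{\nu}{2r^2}\ge\mathbb E\,\mathrm{agr}\big(\mathcal L(b)\cap\mathcal L(b')\big)\ge\frac{\nu}{r^2}-\frac{2\,\mathbb E|S\triangle S'|}{k_0}.$$

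Some fixed pair (b,b′) therefore has the required property. □

### Codewords under perturbation

We use expander codes (Sipser and Spielman, 1996). Take a loopless Δ-regular multigraph with N vertices, edge set E, and second largest normalized eigenvalue at most 1/16. Fix a prime q ≥ max{Δ,7}. Let $\Sigma\subseteq\mathbb F_q^\Delta$ be a Reed–Solomon code of dimension ⌈3Δ/4⌉, so that its distance exceeds Δ/4.

An *assignment* f gives each vertex x a word $f_x\in\Sigma$, indexed by the edges at x. An edge e = xy is *consistent* if $f_x(e)=f_y(e)$. The fully consistent assignments form a linear code in $\mathbb F_q^E$ of dimension

$$K\ge|E|-N\Delta/4=|E|/2.$$

Fix an information set I ⊆ E, that is, K edges on which codewords take all possible values.

Identify $y\in\mathbb F_q$ with the angle 2πy/q. Let M ≥ 24 be an integer. An input b assigns a multiple of 2π/M on the circle to each e ∈ I. Choose b uniformly, and obtain b′ by adding independent uniform steps ±2π/M to all coordinates. The pair (b,b′) is exchangeable.

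The *error* of a word σ at x is the largest circular distance between σ(e) and $b_e$ over the edges e ∈ I at x, or 0 if there are none. Rounding b on I and extending to a codeword shows:

(∗) For every b, some fully consistent assignment has all errors at most π/6.

Put ζ = 10⁻³. An edge is *good* for (f,b) if it is consistent and both endpoint words have error at most π/3. We say that f *fits* b if at most ζ|E| edges are not good.

The following clustering property is standard; see, for example, Anshu et al. (2023).

**Lemma 3.** *If f and g each have at most ζ|E| inconsistent edges, the fraction μ of vertices on which they differ satisfies μ ≤ 16ζ or μ ≥ 1/8.*

*Proof.* At least μNΔ/4 pairs (x,e) have $f_x(e)\ne g_x(e)$. By the eigenvalue bound, at most (μ²+μ/16)NΔ of them have f and g differing at the other endpoint as well. The remaining pairs belong to distinct edges that are inconsistent for f or g, so they number at most ζNΔ. Hence μ(3/16−μ) ≤ ζ. □

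Since 32ζ < 1/8, being within distance 16ζ is an equivalence relation on these assignments. Its *classes* do not depend on b. The next lemma is a bounded-noise analogue of the limits on extracting common randomness (Bogdanov and Mossel, 2011).

**Lemma 4.** *For each b, let $\mathcal C(b)$ and $\mathcal C'(b)$ be sets of at most J classes, each containing an assignment that fits b. Then*

$$\Pr[\mathcal C(b)\cap\mathcal C'(b')\ne\emptyset]\le Je^{-K/M^2}.$$

*Proof.* Fix a class and a representative g. For e ∈ I, let $\theta_e$ be the angle that g gives e at a designated endpoint. Suppose that some member of the class fits b. Then $c_e=\cos(b_e-\theta_e)$ is at least 1/2, except on at most

$$\zeta|E|+16\zeta N\Delta=33\zeta|E|<K/10$$

edges of I. Define $\varphi(b)=\prod_{e\in I}(2+c_e)$ and $\kappa=1-\cos(2\pi/M)\ge18/M^2$. The ratio c/(2+c) is at least 1/5 for c ≥ 1/2, and at least −1 for c ≥ −1. For such b,

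$$\frac{\mathbb E[\varphi(b')\mid b]}{\varphi(b)}=\prod_{e\in I}\Big(1-\frac{\kappa c_e}{2+c_e}\Big)\le e^{-\kappa(0.18K-0.1K)}\le e^{-K/M^2}.$$

Let B and B′ be the sets of inputs at which $\mathcal C$ and $\mathcal C'$, respectively, contain this class. By the AM–GM inequality and exchangeability,

$$\Pr[b\in B,\ b'\in B']\le\tfrac12\,\mathbb E\Big[1_B(b)\frac{\varphi(b')}{\varphi(b)}+1_{B'}(b')\frac{\varphi(b)}{\varphi(b')}\Big]\le e^{-K/M^2}\,\frac{\Pr B+\Pr B'}2 .$$

Summing over all classes proves the lemma. □

### Constant blow-up

We need a label system with only O(K) sites. Linear-size agreement testers were obtained by Bafna, Lifshitz, and Minzer (2024) and Dikstein et al. (2024), and were used for gap amplification by Bafna, Minzer, and Vyas (2024). We use the version of O'Donnell and Singer (2025, Theorem 1.1 and Section 2.1).

In a partite hypergraph, write $H_A$ for the restriction of a hyperedge H to a set A of parts. A *random face* is $H_A$ for a uniform hyperedge H and a uniform set A of t parts. Two functions on a face are *ξ-close* if they differ on at most a ξ fraction of it.

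**Fact 1.** *For all δ₀, ξ > 0 there is η > 0 with the following property. For every sufficiently large square t, there are t′ > 2t, c₀, and an infinite sequence of t′-partite t′-uniform hypergraphs, whose sizes increase with bounded consecutive ratios, such that:*

1. *Every vertex lies in exactly c₀ hyperedges.*
2. *For disjoint sets A, A′ of at most two parts each and uniform H, any functions of $H_A$ and of $H_{A'}$ have correlation at most 1/t in absolute value.*
3. *Let F assign to each face a function from that face to a finite alphabet. Choose H and two t-sets A, A′ with |A∩A′| = √t uniformly. If $F(H_A)$ and $F(H_{A'})$ agree on $H_{A\cap A'}$ with probability at least δ₀, then some function f on all vertices is ξ-close to F(s) with probability at least η over a random face s.*

Property 2 follows, for large field characteristic, from the local spectral expansion of these Kaufman–Oppenheim complexes and the colored-walk bound of Dikstein and Dinur (2019), restated as Theorem 2.6 in Dikstein et al. (2024). For arbitrary alphabets in property 3, see also Bafna, Minzer, and Vyas (2024, Appendix A).

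**Theorem 3.** *For every β ≥ 1 there is $C_\beta$ such that the following holds whenever $k\ge C_\beta$ and $n\ge C_\beta k$. For every scheme of stretch below 2 and blow-up β, there are metrics d, d′ with*

$$\rho(d,d')\le C_\beta/\sqrt k\qquad\text{and}\qquad\mathbb E|S(d)\triangle S(d')|\ge k/32 .$$

*In particular, its sensitivity is $\Omega_\beta(\sqrt k)$. For some $\alpha_\beta>1$, the same conclusion holds for schemes of stretch $\alpha_\beta$ when datasets are restricted to any one of Euclidean, Manhattan, cosine, or Pearson distance in unrestricted dimension.*

*Proof.* We will apply Lemma 2 with r = 2, ν = 1, and ℓ = ⌈8β⌉, so we need an (ℓ,1/8)-unstable system. Take η from Fact 1 for δ₀ = 1/(16ℓ²) and ξ = ζ/4. Put J = ⌈4ℓ/η⌉, and then choose t large in terms of these constants.

*The graph.* For each hyperedge, join every pair of its vertices by an edge. The resulting multigraph has constant degree Δ = c₀(t′−1), and all parts have equal size. To bound its second eigenvalue, split a function of mean zero into its part averages and a remainder. The averages contribute nonpositively to the expected product along an edge. By property 2, the remainder contributes at most 1/t times the mean square of the function. The eigenvalue is thus at most 1/t ≤ 1/16. Use the code of the preceding section on this graph, with

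$$M=\big\lfloor\sqrt{K/\ln(32J)}\big\rfloor .$$

*Sampling.* Consider a [0,1]-valued function on vertex pairs, with mean z over the edges. Its average over the pairs in a random face has mean z and variance at most 9/t. To see this, note that two random pairs of the face overlap with probability at most 4/t. If they are disjoint, their sets of parts are within total variation distance 4/t′ of being independent. Given those parts, the covariance is at most 1/t. The same variance bound holds for a function on vertices, by averaging it over each pair.

*The system.* The sites are the pairs (H,A) with |A| = t. A label is a map $H_A\to\Sigma$ that makes every edge inside $H_A$ consistent. Its error is the largest error of its words.

For a check, choose H, A, A′ as in property 3. Choose independent uniform sites with faces $H_A$ and $H_{A'}$, and let both maps be restriction to $H_{A\cap A'}$. Each face has at most c₀ sites, so $(c_0!)^2$ checks per triple (H,A,A′) realize this distribution. Thus Q and D are constants. Completeness follows from (∗).

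*Instability.* Suppose that a rule $\mathcal L$ has expected agreement greater than 1/8. Independently choose one uniform site for each face. The two faces in a check are distinct, so this preserves the expected agreement. Fix a choice, independent of the inputs, for which it still exceeds 1/8. We may now index the lists by faces.

Call an assignment f *supported at b* if, with probability at least η/2 over a random face s, it is ξ-close to a label in $\mathcal L_s(b)$. We establish three claims.

(i) *An assignment supported at b fits b.* Mark each vertex pair joined by an edge that is not good. On a supporting face, at most a 2ξ = ζ/2 fraction of the pairs is marked. If f did not fit b, the marked pairs would have density above ζ. Chebyshev's inequality would give η/2 ≤ 36/(ζ²t), which fails for large t.

(ii) *Fewer than J classes contain an assignment supported at b.* Otherwise, take J such assignments from different classes. Any two differ on at least 1/8 of the vertices. By Chebyshev's inequality, they are ξ-close to a common label with probability at most 1000/t. On each face, the number of assignments close to a listed label is at most ℓ plus the number of pairs close to a common label. Taking expectations gives

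$$2\ell\le J\eta/2\le\ell+1000J^2/t,$$

which fails for large t.

(iii) *With probability at least 1/16, some assignment is supported at both b and b′.* With at least this probability, the intersected lists have agreement at least 1/16. For such a pair of inputs, choose F(s) uniformly from $\mathcal L_s(b)\cap\mathcal L_s(b')$. If the intersection is empty, let F(s) be constantly equal to a new symbol $*_s$. Some outcome F passes the test with probability at least δ₀, and property 3 supplies a function f.

Given a random vertex x of a random face, any particular face has conditional probability at most $1/\binom{t'-1}{t-1}\le1/t$. Hence $\Pr[f(x)=*_s]\le1/t$. The faces on which f is ξ-close to $*_s$ therefore have probability at most 2/t ≤ η/2. Replacing the new symbols in f by arbitrary words gives an assignment supported at both inputs.

Apply Lemma 4 to the classes of supported assignments. The three claims give $1/16\le Je^{-K/M^2}\le1/32$, a contradiction. The system is therefore (ℓ,1/8)-unstable.

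*Size.* Take the largest system in the sequence that has at most k sites. Its number of sites and its dimension K are both $\Theta_\beta(k)$, so $M=\Theta_\beta(\sqrt k)$. Disjoint copies give k/2 ≤ k₀ ≤ k. Since βk ≤ ℓk₀/4 and Q, D, U are constants, Lemma 2 proves the statement for metrics.

*Other distances.* The incidence graph between witnesses and label points has maximum degree at most Γ = 2(Q+DU). Put γ = 1/(2Γ). Prescribe unit vectors whose inner product is 1/2 for distinct label points, $\gamma(1-\psi_b(a))$ for incident pairs, and 0 otherwise. Without the incidence entries, this Gram matrix has least eigenvalue at least 1/2. The incidence entries form a matrix of norm at most γΓ = 1/2, so the vectors exist.

Their optimal Euclidean radius is at most √(2−2γ). If $1<\alpha_\beta<(1-\gamma)^{-1/2}$, every unselected witness must therefore have positive inner product with a selected point. That point is an incident label point of error below π/4, which is all that the proof of Lemma 2 requires. The bound ρ ≤ 24/M still holds, because γ/(1−γ) ≤ 1.

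The same reasoning applies to the cosine distance 1−⟨x,z⟩. It equals the Pearson distance once the vectors are placed in a hyperplane of coordinate sum zero. Finally, every finite Euclidean metric embeds isometrically in a finite-dimensional Manhattan space. □

### Blow-up below the logarithmic threshold

The constants in Fact 1 are too large to locate the threshold, so we use parallel repetition instead.

In a two-player game, noncommunicating players answer correlated questions. Its *value* is their largest probability of winning. It is a *projection game* if, for every pair of questions, each answer of the first player is accepted together with at most one answer of the second.

**Fact 2** (Rao, 2011; Dinur and Steurer, 2014). *There is an absolute constant c₁ > 0 such that, if a projection game has value at most 1−γ, then the probability of winning all of R independent copies played in parallel is at most $e^{-c_1\gamma^2R}$.*

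We make the noise part of the questions: one player sees b and the other sees b′.

**Theorem 4.** *For every 0 < ε < 1 there are $C_\varepsilon,c_\varepsilon>0$ such that the following holds whenever $n\ge C_\varepsilon k$ and $k\ge\ln^{C_\varepsilon}(n/k)$. Every scheme for general metrics with stretch below 2 and blow-up (1−ε) ln(n/k) has sensitivity at least*

$$k^{\,c_\varepsilon/\ln\ln(n/k)}.$$

*Proof.* For a sufficiently large absolute constant Δ, graphs with the required eigenvalue bound exist for every large even N (Friedman, 2008). Use the preceding code with M = ⌊√N⌋. Then K ≥ N ≥ M².

*The game.* Choose (b,b′), a uniform edge e, and a uniform endpoint x. The first player receives (e,b) and gives words for both endpoints. The second receives (x,b′) and gives a word for x. They win if the first player's words make e consistent, their words for x coincide, and every word has error at most π/3 for its player's input. This is a projection game. We claim that its value is at most 1−ζ/8.

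Fix deterministic strategies. The second player's answers form an assignment $g_{b'}$. Let $f_b$ give each vertex the first player's most frequent answer for it on input b.

Suppose that the losing probability conditional on (b,b′) is at most ζ/4. On all but a ζ/2 fraction of the edges, the players win at both endpoints. Hence $g_{b'}$ fits b′. By its definition, $f_b$ agrees with the first player at least as often as $g_{b'}$ does. It thus disagrees on at most a ζ/4 fraction of the vertex–edge incidences. Consequently $f_b$ fits b and differs from $g_{b'}$ on at most a ζ/2 fraction of the vertices, so the two lie in one class.

By Lemma 4 with J = 1, this happens with probability at most 1/e. The overall losing probability is therefore at least (1−1/e)ζ/4 ≥ ζ/8, as claimed.

*The system.* Put

$$\lambda=\ln(n/k),\quad\beta=(1-\varepsilon)\lambda,\quad\nu=\varepsilon/8,\quad r=\lceil1/\nu\rceil+1,\quad\ell=\lceil(1+\nu)^2r\beta\rceil .$$

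By Fact 2, some $R=O_\varepsilon(\ln\lambda)$ makes the value of the repeated game at most ν/(2r²ℓ²).

The input pair of our system consists of R independent copies of the pair above. A site is an R-tuple of edges. A label gives a consistent pair of words to each of these edges. Its error is the largest error of its words, with the i-th pair measured against the i-th input.

A check consists of an R-tuple x of vertices and r sites, each of whose i-th edges contains $x_i$. We include all such choices, and the maps restrict labels to x. Completeness follows from (∗). Both Q and D are $2^{O_\varepsilon(R)}=\lambda^{O_\varepsilon(1)}$.

Any list rule $\mathcal L$ gives a strategy for the repeated game. On question (v,b), the first player chooses a random label in $\mathcal L_v(b)$. On question (x,b′), the second chooses a random site v′ containing x, chooses a random label in $\mathcal L_{v'}(b')$, and restricts it to x. A player with an empty list answers arbitrarily. They win with probability at least

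$$\ell^{-2}\,\mathbb E\,\mathrm{agr}\big(\mathcal L(b)\cap\mathcal L(b')\big).$$

The system is therefore (ℓ, ν/(2r²))-unstable.

*Size.* Choose the largest even N with $(N\Delta/2)^R\le\sqrt k$. Since $k\ge\lambda^{C_\varepsilon}$, taking $C_\varepsilon$ large makes $k^{1/R}$ exceed any required constant, and $N=\Theta(k^{1/(2R)})$. Disjoint copies give k−√k ≤ k₀ ≤ k. In particular k ≤ (1+ν)k₀, and so βk ≤ ℓk₀/((1+ν)r). Moreover,

$$(1-1/r)^{-\ell}\le e^{\ell/(r-1)}\le e^{1+(1+\nu)^3\beta}\le e^{1+(1-\varepsilon/2)\lambda}.$$

For large λ this yields

$$1+Q+DU\le\lambda^{O_\varepsilon(1)}e^{(1-\varepsilon/2)\lambda}\le e^\lambda=n/k .$$

Lemma 2 now applies, and the sensitivity is at least

$$\frac{\nu k_0M}{96r^2k}=\Omega_\varepsilon\big(k^{1/(4R)}\big).$$

For large $C_\varepsilon$ this is at least $k^{1/(8R)}$, which proves the theorem. □
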